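\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\OPT}{\ensuremath{{\sf OPT}}}
\newcommand{\DNF}{\ensuremath{{\sf DNF}}}
\newcommand{\DWF}{\ensuremath{{\sf DWF}}}
\newcommand{\mR}{\ensuremath{m_R}}
\newcommand{\e}{\mathrm{e}}

\begin{document}
\title{Online Vector Covering with Little Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In online vector covering, $n$ arbitrary vectors from $[0,1]^d$ are placed in bins as they arrive, with the aim of maximizing the number of bins that have load at least~1 in every coordinate. Without advice, the best asymptotic competitive ratio is $\Theta(1/d)$. For $d=1$, it is known that $\Theta(\log\log n)$ bits of advice are necessary and sufficient to exceed the ratio~$1/2$. We show that this threshold holds in every fixed dimension. A number of bits depending only on $d$ and $\epsilon$ gives the ratio $1/2-\epsilon$, and $O(\log\log n)$ bits give the ratio $1/2+2^{-O(d)}$. The exponential decay is unavoidable: for large $d$, no strategy with $o(n)$ bits of advice exceeds $1/2+2^{-\Omega(d)}$.
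\end{abstract}

\section{Introduction}\label{sec:intro}

The vector covering problem asks for a partition of a collection of vectors in $[0,1]^d$ into as many covered bins as possible, a bin being covered when its vectors sum to at least~1 in each coordinate. It models the assembly of units that each need a minimum amount of several resources. The case $d=1$ is the bin covering problem~\cite{assmann}.

In the online version, each item must be placed irrevocably before the next one is seen. For $d=1$, the Dual Next Fit strategy is $1/2$-competitive~\cite{assmann}, and Csirik and Totik~\cite{csirik} show that this is optimal. For $d\geq2$, Alon~{\em et~al}.~\cite{alon} obtain ratios arbitrarily close to $1/(2d)$ and prove that $2/(2d+1)$ cannot be exceeded.

Boyar~{\em et~al}.~\cite{boyar2021} ask how much information about the input is needed to do better when $d=1$. They prove that $o(\log\log n)$ bits of advice do not improve on $1/2$, that $O(\log\log n)$ bits give the ratio $8/15$, and that $o(n)$ bits cannot give more than $15/16$. Brodnik~{\em et~al}.~\cite{brodnik2025} raise $8/15$ to $135/242$. They also obtain $2/3$ when the advice may contain an exact item size~\cite{brodnik2023}. Berg and Kamali~\cite{berg} come arbitrarily close to the optimum when the sizes belong to a fixed finite set and their frequencies are given. In higher dimensions, advice has been studied for vector packing~\cite{nilsson}, but we know of no earlier advice-based strategy for vector covering.

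The strategies in~\cite{boyar2021,brodnik2025} rely on a one-dimensional fact: the bins that matter have one large item, which is completed by small ones. With $d$ coordinates, a bin can consist of many items that are each nearly~1 somewhere, and whose tiny remaining coordinates complete each other. It is therefore unclear whether the ratio $1/2$ and the threshold $\log\log n$ have any meaning beyond one dimension.

\paragraph*{Our Results.}
We show that both persist in every fixed dimension, and we determine the gain over $1/2$ up to a constant factor in the exponent. The table gives the supremum of the attainable asymptotic competitive ratios.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Advice bits & Best ratio & Reference\\
\hline
none & $\Theta(1/d)$ & \cite{alon}\\
$O(1)$, and also $o(\log\log n)$ & $1/2$ & Theorem~\ref{thm:const} with \cite{boyar2021}\\
$O(\log\log n)$, and also $o(n)$ & $1/2+2^{-\Theta(d)}$ & Theorems~\ref{thm:main} and~\ref{thm:limit}\\
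$O(n)$ & $1/2+\Omega(d^{-5})$ & Corollary~\ref{cor:linear}\\
\hline
\end{tabular}
\end{center}
The strategies work for every $d\geq1$. The impossibility result in the third row holds for all sufficiently large~$d$. As in~\cite{boyar2021,brodnik2025}, there is no limit on the precision of the items, and the impossibility result makes use of this. The constants in the advice bounds and the additive constants in the guarantees depend on $d$ and are very large. For $d=1$, our ratio is smaller than $135/242$.

\section{Preliminaries}\label{sec:prel}

The input is a sequence $\sigma$ of $n$ items $v=(v(1),\ldots,v(d))\in[0,1]^d$. A strategy ${\sf A}$ has \emph{asymptotic competitive ratio} at least $R$ if, for some constant $C$ and all $\sigma$,
\[
|{\sf A}(\sigma)|\geq R\cdot|\OPT(\sigma)|-C,
\]
where $|{\sf A}(\sigma)|$ and $|\OPT(\sigma)|$ count the bins covered by ${\sf A}$ and by a fixed optimal solution. Strategies are deterministic and have unrestricted running time. We use the advice-on-tape model~\cite{bockenhauer}: an oracle that knows $\sigma$ prepares an infinite bit string, and we count the bits that the strategy reads. A strategy that reads none is \emph{pure}.

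Write $N=|\OPT(\sigma)|$. Constants in bounds on $n$ and $N$ may depend on $d$ and on accuracy parameters, but never on~$\sigma$. Because of the term $C$, we may assume that $N$ exceeds any such constant. To \emph{discard} an item is to put it in a bin that we do not count.

Two standard rules will be applied to a single coordinate and a given list of bins. Dual Next Fit (\DNF) adds items to one bin until the load is at least~1 and then moves to the next bin, so it spends less than~2 on each bin. Dual Worst Fit (\DWF) adds each item to a bin of smallest load. Each rule counts only the items that it has placed itself.

\paragraph*{Approximating Items by Types.}
Fix $0<\xi\leq1/100$ and let
\[
K=\frac{8d}{\xi},\quad H=\frac{dK}{\xi},\quad \delta=\frac1{10H},\quad
\lambda=\frac{1}{10(1+1/\delta)^{d}},\quad \eta=\delta\lambda .
\]
Coordinate $i$ is \emph{abundant} if $\sum_{v\in\sigma}v(i)\geq KN$, and \emph{scarce} otherwise. The oracle identifies the scarce coordinates with $d$ bits. Let $\|v\|$ be the sum of the scarce coordinates of~$v$. A covered bin $B$ of $\OPT(\sigma)$ is \emph{regular} if $\sum_{v\in B}\|v\|\leq H$. Since $\sum_{v\in\sigma}\|v\|\leq dKN$, at least $(1-\xi)N$ bins are regular.

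Each item gets a \emph{type} $\tau$ and a \emph{length}, and each type has a \emph{nominal size} $\bar\tau$. These depend only on the scarce coordinates.
\begin{itemize}
\item If $\|v\|\geq\eta$, then $v$ is \emph{big} and has length~1. Its type and the nominal size of that type are both $v$ rounded down to multiples of $\delta\eta$.
\item If $\|v\|<\eta$, then $v$ is \emph{small} and has length $\|v\|/\lambda<\delta$. Its type is the vector $\theta$ obtained by rounding $v/\|v\|$ down to multiples of $\delta$, with $\theta=0$ if $\|v\|=0$. The nominal size is $(1-\delta)\lambda\theta$.
\end{itemize}
Big and small types are regarded as distinct, and there is a constant number of them. Every length is at most $\|v\|/\eta$, so the total length $n_\tau$ of the items of type $\tau$ is $O(N)$.

Our strategies equip bins with \emph{slots}, which are numbered separately for each type. An item sent to the slots goes to slot $\lfloor\ell\rfloor+1$ of its type, where $\ell$ is the total length of that type sent earlier. It is discarded if this slot does not exist. Once a total length $\ell$ of type $\tau$ has been sent, each of the first $\lfloor\ell\rfloor$ slots holds one big item, or small items of total length at least $1-\delta$. Such a slot is \emph{filled}, and its load is at least $\bar\tau$.

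A \emph{configuration} $D$ is a multiset of at most $2H/\eta$ types. Let $D_\tau$ be the multiplicity of $\tau$ and $\bar D$ the sum of the nominal sizes. We call $D$ \emph{safe} if $\bar D(i)\geq1$ for all scarce~$i$. For a regular bin $B$, the configuration $C_B$ contains each type as many times as its total length in $B$, rounded down. It has at most $H/\eta$ elements, including one for each big item of~$B$.

\begin{lemma}\label{lem:round}
If $B$ is regular, then $\bar C_B(i)\geq2/3$ for all scarce $i$. In particular, the doubled configuration $2C_B$ is safe.
\end{lemma}
\begin{proof}
In coordinate $i$, a big item $v$ loses at most $\delta\|v\|$. If the small items of type $\theta$ in $B$ have total norm $s$, their true load is at most $s(\theta(i)+\delta)$ and their nominal load is at least $(s-\lambda)(1-\delta)\theta(i)$. They thus lose at most $2\delta s+\lambda$. The total loss is at most $2\delta H+(1+1/\delta)^d\lambda=3/10$.
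\qed
\end{proof}

\paragraph*{Dividing the Input.}
A \emph{weight function} gives each item a weight in $[0,1]$. We need two ways of dividing the input so that each part gets its share of several weight functions. The first is a standard exponential potential argument. The second uses a small, almost pairwise independent sample space in the sense of Naor and Naor~\cite{naor}.

\begin{lemma}\label{lem:split}
Let $\alpha_0,\ldots,\alpha_d$ be probabilities with sum~1, and suppose that the values of $m$ weight functions are known when an item arrives. The items can be divided online into parts $0,\ldots,d$ so that, for each of the functions, with total $G$, part $j$ gets weight at least $(1-\xi)\alpha_jG-\xi^{-1}\ln(m(d+1))$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the sum, over all functions and parts, of $\exp(\xi((1-\xi)\alpha_jG-G_j))$, where $G$ is the weight seen so far and $G_j$ is the weight in part~$j$. If an item of weight $g$ goes to a random part, chosen with the given probabilities, this term is multiplied in expectation by
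$\e^{\xi(1-\xi)\alpha_jg}\big(1-\alpha_j(1-\e^{-\xi g})\big)$.
This is at most~1, since $1-\e^{-\xi g}\geq(1-\xi)\xi g$. Always choosing the part that minimizes $\Phi$ therefore keeps $\Phi\leq m(d+1)$.
\qed
\end{proof}

\begin{lemma}\label{lem:color}
Let $m$ and $Q$ be constants. Given $m$ weight functions known only to the oracle, $O(\log\log n)$ bits of advice can specify a coloring of the input positions with $Q$ colors such that, for each function, with total $G$, the weight of each color differs from $G/Q$ by at most $G/Q^2+mQ^3$.
\end{lemma}
\begin{proof}
Let $\zeta=1/(6mQ^5)$. By Hoeffding's inequality and a union bound, there is a list of $O(\log n)$ colorings of $2^{\lceil\log_2 n\rceil}$ positions with the following property. In a random member of the list, a given position has a given color with probability $1/Q\pm\zeta$, and two given positions both have it with probability $1/Q^2\pm\zeta$. The weight $G'$ of a color then satisfies $\mathbb E(G'-G/Q)^2\leq G+3\zeta G^2$. By Markov's inequality, some member has
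\[
(G'-G/Q)^2\leq2mQ(G+3\zeta G^2)\leq(G/Q^2+mQ^3)^2
\]
for all colors and functions. The oracle writes $\lceil\log_2n\rceil$ and the index of this member in the lexicographically first shortest such list, in a self-delimiting encoding.
\qed
\end{proof}

\section{The Previous Strategies and a Strategy with Constant Advice}\label{sec:previous}

Alon~{\em et~al}.~\cite{alon} divide the input into $d$ parts and let each part cover one coordinate, which costs a factor~$d$. We use their idea only for the abundant coordinates, where a small fraction of the input is enough. For the scarce coordinates we repeat a fixed collection of bins with slots, as is done with frequency predictions in~\cite{profile,berg}. As in~\cite{smallsize}, the advice describes proportions, so its length does not grow with~$n$.

\begin{theorem}\label{thm:const}
For every $d\geq1$ and $\epsilon>0$, there is a strategy with asymptotic competitive ratio at least $1/2-\epsilon$ whose number of advice bits depends only on $d$ and~$\epsilon$.
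\end{theorem}
\begin{proof}
Take $\xi=\min\{\epsilon/2,1/100\}$. Let $\Gamma$ be the number of configurations, let $q=\lceil\Gamma/\xi\rceil$, and let $N_C$ be the number of regular bins $B$ with $C_B=C$. The advice consists of the scarce coordinates and the numbers $a_C=\lfloor qN_C/N\rfloor$. Note that $(1-2\xi)q\leq\sum_Ca_C\leq q$.

The strategy uses an infinite periodic list of bins, with slots numbered along the list. For each $C$, a period has $a_C$ bins with the slots of~$2C$. Apply Lemma~\ref{lem:split} with $\alpha_0=1-\xi$ and $\alpha_1=\cdots=\alpha_d=\xi/d$. The weight functions are the $d$ coordinates and, for each type, the length restricted to that type. Part~0 is sent to the slots. Part $i\geq1$ is placed by \DNF\ on coordinate $i$ if that coordinate is abundant, and is discarded otherwise.

Part~0 has length at least $(1-\xi)^2n_\tau-O(1)$ of type $\tau$, and a period has at most $2qn_\tau/N$ slots of that type. Hence all slots in the first $(1-\xi)^2N/(2q)-O(1)$ periods are filled, and Lemma~\ref{lem:round} shows that these bins are covered in the scarce coordinates. For abundant $i$, part $i$ has load at least $8(1-\xi)N-O(1)\geq2N$, so it covers coordinate $i$ in the first $N$ bins. Thus at least
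$(1-\xi)^2(1-2\xi)N/2-O(1)\geq(1/2-2\xi)N-O(1)$ bins are covered.
\qed
\end{proof}

Boyar~{\em et~al}.~\cite{boyar2021} prove that no strategy with $o(\log\log n)$ bits has ratio above $1/2$ when $d=1$. Replacing each item $v$ by $(v,\ldots,v)$ carries this over to every $d$, so the constant $1/2$ in Theorem~\ref{thm:const} is optimal.

To pass $1/2$ in one dimension, the strategies in~\cite{boyar2021,brodnik2025} open reserved bins, spread small items over them with \DWF, and put one large item in each. They then inspect these large items and give a second one to the bins whose first was too small. We keep this outline, but meet two difficulties. The gap left by a large item may have to be closed by other large items, which are equally valuable. Also, the gaps may be arbitrarily small and of unrelated magnitudes, so the advice cannot describe them.

\section{Modification and Analysis of the Strategy}\label{sec:strategy}

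We gain over Theorem~\ref{thm:const} by leaving out one item from some of the doubled configurations. To recognize when this is possible, the strategy compares items with values that it has already seen. Linear programming duality decides which items to leave out.

Let $J=\lfloor\log_2d\rfloor$, $\beta=1/(1600d^3)$ and $\pi_0=1/(4d)$. For $0\leq j\leq J$ define
\begin{equation}\label{eq:constants}
p_j=\beta^{3\sqrt d}\,\big(8\e\cdot4^j\big)^{-2d/2^j},\qquad
\pi_{j+1}=\frac{p_j\pi_j}{2000d^4}.
\end{equation}
Set $\gamma=\pi_{J+1}/20$, and use the types of Section~\ref{sec:prel} with $\xi=\gamma/2$. Since $\sum_j(j+1)/2^j$ converges,
\begin{equation}\label{eq:gamma}
\log(1/\gamma)=O\big(d+\sqrt d\log^2(2d)\big)=O(d),
\end{equation}
with absolute constants. We also use a constant $\kappa$, a small power of $1/2$ that depends only on $d$ and is chosen in Section~\ref{sec:teams}. Let $u$ be the power of two in $]\kappa N/2,\kappa N]$.

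Suppose that some big types, having at most $2dN$ items in total, are declared \emph{costly}. The remaining types are \emph{cheap}, and we use the same words for their items. This choice determines the following objects.

\begin{description}
\item[Floors.] For scarce $i$, consider the load in coordinate $i$ that the cheap items contribute to each of the $N$ bins of $\OPT(\sigma)$. Let $f_i$ be the $\lceil N/(4d^2)\rceil^{\rm th}$ largest of these loads. A bin has a \emph{floor} if, outside its slots, it holds cheap items of load at least $10f_i$ in each scarce coordinate~$i$.

\item[Features.] A costly item $v$ has two \emph{features} for each scarce~$i$. The feature $y_i(v)$ is $v(i)$ rounded down to an integer power of $5/4$, and $x_i(v)$ is $1-v(i)$ rounded up to such a power. Zero is left unchanged.

\item[Landmarks.] The costly items are cut into consecutive \emph{windows} of $u$ items. In each complete window, sort the values of each feature. The values whose ranks are multiples of $\kappa u$ are the \emph{landmarks} of the window. An incomplete last window has none.

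\item[Signatures and labels.] The \emph{signature} of a costly item records its type, its window, and the outcome ($<$, $=$ or $>$) of comparing each of its features with each landmark of each earlier window. Its \emph{label} also records the comparisons with the landmarks of its own window.
\end{description}
There are at most $4d/\kappa+1$ windows, each with at most $2d/\kappa$ landmarks, so signatures and labels are strings of constant length. A strategy that knows $u$ and the costly types can compute the signature of an item on arrival, and its label when the window ends.

A \emph{team} consists of a configuration $D$ of cheap types and at most $2d$ costly items from distinct windows, called its \emph{members}. One member is the \emph{spare}, and each other member has a set of \emph{accepted} labels. An item \emph{passes for} such a member if it has the member's signature and an accepted label.

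A \emph{scheme} is a choice of costly types together with $\mR=\lfloor N/(200d^3)\rfloor$ teams that have no members in common, such that each team has the following properties.
\begin{description}
\item[Property I.] A bin is covered in the scarce coordinates if it has the filled slots of $D$ and, for each member, an item with that member's signature.
\item[Property II.] A bin is covered in the scarce coordinates if it has the filled slots of $D$, a floor, and, for each member except the spare, an item passing for it.
\item[Property III.] Members that arrive after the spare accept all labels.
\end{description}
The \emph{passing fraction} of a member is the fraction of the items with its signature that pass for it, taken to be~1 for the spare. The \emph{success rate} of a team is the product of the passing fractions of its members.

We define the \emph{consumption} $c_\tau(S)$ of a scheme $S$ as follows. For cheap $\tau$, it is $n_\tau$ plus the sum of $D_\tau$ over the teams. For costly $\tau$, it is the total number of members of type $\tau$, minus the sum of the success rates of the teams whose spare has type~$\tau$.

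A given input has finitely many schemes. Consider the linear program with a variable $X_D\geq0$ for each safe configuration and a variable $\mu_S\geq0$ for each scheme:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize}\quad&\sum_DX_D+\mR\sum_S\mu_S\\
\text{subject to}\quad&\sum_DX_DD_\tau+\sum_S\mu_Sc_\tau(S)\leq n_\tau\ \text{ for all }\tau,\qquad\sum_S\mu_S\leq1.
\end{aligned}
\end{equation}
We first turn a solution into a strategy, and then show that a good solution exists.

\subsection{Placing the Items}\label{sec:placing}

\begin{lemma}\label{lem:place}
There is a strategy using $O(\log\log n)$ bits of advice that covers at least $(1/2+\gamma/4)N$ bins whenever $N$ is sufficiently large and Program~(\ref{eq:lp}) has a feasible solution of value $(1/2+\gamma)N$.
\end{lemma}
\begin{proof}
Add the prescribed value as an equation and take a basic feasible solution. It uses a constant number of schemes. Let $Q$ be a large constant, chosen at the end. We assume that $N$ is large compared with $Q$, and the constants in the error terms below do not depend on~$Q$.

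Multiply the solution by $1-\xi$, round each $\mu_S$ down to a multiple of $1/Q$, and drop the schemes with $\mu_S<1/\sqrt Q$. Two teams of a scheme have the same \emph{pattern} if they agree in their configurations, signatures, accepted labels and choice of spare. The number of patterns is constant.

The strategy opens $X_D$ bins with the slots of $D$, for each safe~$D$. For each pattern shared by $t$ teams of a scheme $S$, it opens $\mu_St$ \emph{reserved bins} with the slots of the pattern's configuration. All these numbers are rounded down to multiples of the power of two $u'\in\ ]N/(2Q),N/Q]$. The number of bins opened is at most $N$ and at least
\begin{equation}\label{eq:opened}
(1-\xi)(1/2+\gamma)N-O(N/\sqrt Q).
\end{equation}

We apply Lemma~\ref{lem:color} to the following weight functions: the coordinates, the length restricted to each type, and, for each scheme, the indicator of each label and the functions $\min\{v(i)/(10f_i),1\}$ on its cheap items, for $f_i>0$. Each abundant coordinate gets $\lfloor\xi Q/d\rfloor$ colors of its own, and each scheme $S$ gets $\mu_SQ$ colors of its own. They claim items of these colors as described next. All unclaimed items are sent to the slots. Windows and landmarks are computed for each scheme from all its costly items, regardless of color.

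\smallskip\noindent\textbf{Covering the abundant coordinates.}
An abundant coordinate claims all items of its colors. Their load in this coordinate is at least $2N$, so \DNF\ covers it in all opened bins.

\smallskip\noindent\textbf{Placing the cheap items.}
A scheme with $\mu=\mu_S$ claims all cheap items of its colors. For each scarce $i$, it sets aside $\lfloor\mu Q/d\rfloor$ of the colors and spreads their cheap items over its reserved bins by \DWF\ on coordinate~$i$. Any other claimed cheap items are discarded.

Suppose that $f_i>0$. By the definition of $f_i$, the function $\min\{v(i)/(10f_i),1\}$ has total at least $N/(40d^2)$. The items given to \DWF\ therefore have weight at least $\mu N/(50d^3)\geq2\mu\mR$. If some reserved bin ended with load below $10f_i$, every item would have been added to a bin of weight below~1. All bins would then end with weight below~2, a contradiction. Hence every reserved bin gets a floor.

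\smallskip\noindent\textbf{Placing the costly items.}
Consider a pattern shared by $t$ teams. Let $s_1,\ldots,s_r$ be its signatures in order of their windows, let $q_1,\ldots,q_r$ be the passing fractions, and let $P_h=q_1\cdots q_{h-1}$. The reserved bins of the pattern start out \emph{hopeful}. Stage $h$ takes place during the window of $s_h$ and makes two requests for items of signature~$s_h$:
\begin{itemize}
\item $\mu tP_h$ items for the hopeful bins, unless this is the stage of the spare;
\item $\mu t(1-P_h)$ items for the bins that have \emph{failed}.
\end{itemize}
The items claimed by a request are placed one in each of the bins concerned. Excess items are discarded, and bins that the request leaves without an item are abandoned. When the window ends, a hopeful bin fails if it received an item that does not pass.

Let $n_s$ be the number of items of signature~$s$. A request for $a$ such items is assigned $\lfloor aQ/n_s\rfloor$ colors of the scheme, and claims the items of signature $s$ in these colors. Since the teams are disjoint, the requests for $s$ total at most $\mu n_s$. They can thus be assigned disjoint sets of colors. By Lemma~\ref{lem:color}, a request in stage $h$ claims $a\pm O(N/Q)$ items, of which $q_ha\pm O(N/Q)$ pass.

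By induction on $h$, stage $h$ begins with $\mu tP_h\pm O(N/Q)$ hopeful bins and $\mu t(1-P_h)\pm O(N/Q)$ failed bins, and it abandons $O(N/Q)$ bins. By Property~III, no bin fails after the stage of the spare, and at that stage $P_h$ is the success rate. A bin that is not abandoned therefore gets the costly items required by Property~I if it fails, and those required by Property~II otherwise.

\smallskip\noindent\textbf{Filling the slots.}
The length of type $\tau$ claimed by $S$, plus the number of slots of type $\tau$ in its reserved bins, is at most $\mu_Sc_\tau(S)+O(N/Q)$. The abundant coordinates claim length at most $\xi n_\tau+O(N/Q)$. Since we scaled the solution by $1-\xi$, the constraints of~(\ref{eq:lp}) imply that all but $O(N/Q)$ slots are filled.

\smallskip
Thus all but $O(N/Q)$ of the opened bins are covered. Choose $Q$ so that this error and the one in~(\ref{eq:opened}) total at most $\xi N/2$. As $\xi=\gamma/2$, at least $(1/2+\gamma/4)N$ bins are covered. The advice consists of the exponents of $u$ and $u'$, the coloring, and tables of constant size. In particular, the values $f_i$ are never transmitted.
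\qed
\end{proof}

\subsection{Choosing the Costly Items}\label{sec:prices}

In this subsection and the next, we are given \emph{prices} $w_\tau\geq0$. The price of an item is its length times the price of its type, and $w(D)=\sum_\tau w_\tau D_\tau$. We assume that
\begin{equation}\label{eq:prices}
w(D)\geq1\ \text{ for all safe }D,\qquad W=\sum_\tau w_\tau n_\tau<(1/2+\gamma)N.
\end{equation}
Our goal is a scheme whose consumption has a price well below~$\mR$.

An element $\tau$ of $C_B$ \emph{owns} the scarce coordinate $i$ if $\bar\tau(i)>\bar C_B(i)/2$. Each coordinate has at most one owner. An owner has $\bar\tau(i)>1/3>\lambda$, so it corresponds to a big item of $B$, which we also call an owner.

\begin{lemma}\label{lem:prices}
There is an index $j\in\{0,\ldots,J\}$ such that the following holds when $k=2^j$ and the costly types are the big types of price at least $\pi_{j+1}$.
\begin{enumerate}
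\item There are at most $2dN$ costly items, and the cheap items have total price at most $2d\pi_{j+1}N$.
\item At least $N/(4d)$ regular bins $B$ are \emph{good}, meaning that
\begin{enumerate}
\item $w(C_B)\leq1/2+8\gamma$,
\item $B$ has at most $\min\{2k,d\}$ costly items,
\item one of them, the \emph{leader}, is an owner of price at least $\pi_j$ that owns at most $d/k$ coordinates,
\item the cheap items of $B$ have load at most $f_i$ in each scarce coordinate~$i$.
\end{enumerate}
\end{enumerate}
\end{lemma}
\begin{proof}
For regular $B$, let $\varepsilon_B=w(C_B)-1/2$. This is nonnegative because $2C_B$ is safe. Summing over the regular bins,
\begin{equation}\label{eq:excess}
\sum_B\varepsilon_B+\Big(W-\sum_Bw(C_B)\Big)\leq W-(1-\xi)N/2<2\gamma N,
\end{equation}
and the term in parentheses is nonnegative.

Partition the non-owners of $C_B$ into as few parts $Y$ as possible with $\bar Y\leq\bar C_B/2$. Any two parts together exceed half of $\bar C_B$ in some coordinate, and two disjoint pairs of parts cannot do so in the same coordinate. Hence there are at most $2d+1\leq3d$ parts. By Lemma~\ref{lem:round}, each $2C_B-Y$ is safe, so $w(Y)\leq2\varepsilon_B$. The non-owners of $C_B$ thus have total price at most $6d\varepsilon_B$.

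By~(\ref{eq:excess}), all items other than the owners in regular bins have total price at most $12d\gamma N\leq d\pi_{j+1}N$, whatever the value of~$j$. There are at most $dN$ such owners, and the first statement follows.

Also by~(\ref{eq:excess}), at least $N/2$ regular bins have $\varepsilon_B\leq8\gamma$. In such a bin each non-owner has price at most $16\gamma<\pi_{J+1}$, so every costly item is an owner. The owners have total price at least $1/2-48d\gamma\geq1/4$. Let $k_j$ be the number of owners of price at least $\pi_j$. Then $k_0\geq1$ and $k_{J+1}\leq d<2^{J+1}$. The least $j$ with $k_{j+1}<2^{j+1}$ therefore has $k_j\geq2^j$. For this $j$, condition~(b) holds, and so does~(c), because one of these $k_j$ owners has at most $d/2^j$ coordinates.

There are $J+1\leq d$ values of $j$, so at least $N/(2d)$ bins share one of them. For each $i$, fewer than $N/(4d^2)$ bins have cheap load above $f_i$. Removing these leaves at least $N/(4d)$ good bins.
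\qed
\end{proof}

Conditions~(b) and~(c) say that the more costly items a bin has, the fewer coordinates its leader owns. This balance keeps the exponent in~(\ref{eq:gamma}) linear.

\subsection{Forming the Teams}\label{sec:teams}

Fix $j$, $k$ and the costly types as in Lemma~\ref{lem:prices}. We need the following fact, whose proof is in the spirit of the same-type lemma of B\'ar\'any and Valtr~\cite{barany}.

\begin{lemma}\label{lem:ramsey}
For every $m$ there is a $c>0$ with the following property. Given $m$ real functions on a sufficiently large finite set $A$, there are disjoint subsets $A^-,A^0,A^+$ of equal size at least $c|A|$ such that each function is either constant on their union, or has all its values on one of $A^-,A^+$ strictly above all its values on~$A^0$.
\end{lemma}
\begin{proof}
Consider one function and two disjoint sets $Y$ and $Z$. Let $y^-\leq y^+$ be the values of rank $\lceil|Y|/3\rceil$ from the bottom and from the top of~$Y$. At least a third of $Y$ has values at most $y^-$, and the same is true of the values in $[y^-,y^+]$ and of the values at least~$y^+$. Define $z^-$ and $z^+$ likewise. Either $y^-<z^+$, or $z^-<y^+$, or all four numbers are equal. Hence we can keep a third of each set so that one lies strictly below the other, or the function is constant on their union.

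Start with $r$ disjoint subsets of $A$ of size $\lfloor|A|/r\rfloor$, and perform this step for every pair of subsets and every function. Each pair, taken in index order, now has a color in $\{<,=,>\}^m$. If $r$ is large in terms of $m$, Ramsey's theorem gives three subsets whose pairs all have the same color. Let $A^0$ be the one with the middle index, and trim the three to equal size.
\qed
\end{proof}

List the costly items of each good bin as $a_1,a_2,\ldots$, with the leader first. Let $g$ be the least integer with $(5/4)^g\geq20d$. The \emph{profile} of the bin consists of $C_B$, the types of $a_1,a_2,\ldots$, and the residues modulo $g$ of the exponents of the nonzero features $y_i(a_l)$. The number of profiles is constant.

While at least $N/(8d)$ good bins are unused, apply Lemma~\ref{lem:ramsey} to the unused bins of the most common profile, with the at most $d^2$ functions $y_i(a_l)$. We call the resulting triple a \emph{group}, and $|A^0|$ its \emph{size}. Each size is at least $c'N$, where $c'>0$ depends only on $d$, so the number of groups is bounded in terms of~$d$. The sizes sum to at least $N/(24d)$. Within a group, all leaders own the same coordinates.

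\begin{lemma}\label{lem:cases}
Let $i$ be a coordinate owned by the leaders of a group, and let $t_i$ be the maximum of $x_i(a_1)$ over $A^0$. One of the following holds.
\begin{description}
\item[Case 1.] $10f_i\geq t_i$.
\item[Case 2.] For some $l\geq2$, we have $y_i(a_l)\geq t_i$ throughout $A^-$ or throughout $A^+$.
\item[Case 3.] The functions $y_i(a_l)$, $l\geq2$, that are constant on the group have sum at least $t_i/2$.
\end{description}
\end{lemma}
\begin{proof}
Assume that Cases~1 and~2 fail, and let $B\in A^0$ attain $t_i$. Since $B$ is covered, its items other than the leader contribute at least $4t_i/5$ to coordinate~$i$. The cheap ones contribute at most $f_i<t_i/10$.

Let $l\geq2$ be such that $y_i(a_l)$ is not constant. On one of $A^-,A^+$, all its values exceed its value at $B$, and one of them is below~$t_i$. The exponents of nonzero values agree modulo $g$, so the value at $B$ is below $t_i/(20d)$. This item of $B$ therefore contributes less than $t_i/(16d)$.

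The remaining items contribute at least $(4/5-1/10-1/16)t_i>5t_i/8$. Rounding down preserves at least $4/5$ of this amount.
\qed
\end{proof}

Fix one valid case for each group and each coordinate owned by its leaders. The \emph{thresholds} are all the numbers $t_i$ and all the constant values occurring in Case~3. They cut the real line into \emph{cells}, namely the thresholds themselves and the open intervals that remain. The number of cells has a bound $Z$ that depends only on $d$, and not on~$\kappa$.

A costly item is \emph{clean} if, for each of its features, the cell containing the feature also contains
\begin{itemize}
\item a landmark of an earlier window, and
\item landmarks $\Lambda^-\leq\Lambda^+$ of the item's own window with the feature in $[\Lambda^-,\Lambda^+]$.
\end{itemize}
An item with the same label as a clean item is itself clean, and has its features in the same cells.

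For a clean item $v$ and a set $F$ of features, let $q(v,F)$ be the fraction of the items with the signature of $v$ that are clean and lie in the same cell as $v$ for each feature in~$F$. We call $v$ \emph{typical} if it is clean and
\begin{equation}\label{eq:typical}
q(v,F)\geq\beta\,2^{-|F|}\binom{2d}{|F|}^{-1}\quad\text{for all nonempty }F.
\end{equation}

\begin{lemma}\label{lem:typical}
If $\kappa$ is sufficiently small in terms of $d$, at most $N/(200d)$ costly items are not typical.
\end{lemma}
\begin{proof}
Fix a feature and a cell. An interval that contains no landmark of a complete window contains the feature of fewer than $\kappa u$ items of that window. Hence fewer than $2\kappa u$ items per complete window, and at most $4d\kappa N$ in total, violate the second condition for being clean with this feature and cell. An item that satisfies the second condition but not the first belongs to the first window having a landmark in the cell. There are at most $u\leq\kappa N$ such items. Including the incomplete window, at most $(2dZ(4d+1)+1)\kappa N$ items are not clean. For small $\kappa$, this is at most $N/(400d)$.

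Next we show that, for a fixed signature and feature, the clean items lie in at most two cells. If the feature equals an earlier landmark, its cell is determined. Otherwise, the signature determines the nearest earlier landmarks below and above the feature, where these exist. The cell of a clean item is an interval containing the feature and an earlier landmark, so it contains one of these two.

For a fixed $F$, the clean items of a signature thus form at most $2^{|F|}$ classes. Those violating~(\ref{eq:typical}) make up at most a fraction $\beta\binom{2d}{|F|}^{-1}$ of the items of the signature. Summing over $F$ and over the signatures, at most $2d\beta\cdot2dN=N/(400d)$ clean items are not typical.
\qed
\end{proof}

We now fix $\kappa$ so that Lemma~\ref{lem:typical} holds and $2d\kappa\leq c'/4$.

\begin{lemma}\label{lem:scheme}
For any prices satisfying~(\ref{eq:prices}), there is a scheme $S$ with
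\[
\mR-\sum_\tau w_\tau c_\tau(S)\geq2\gamma N.
\]
\end{lemma}
\begin{proof}
Remove each group whose number of non-typical costly items exceeds a quarter of its size. By Lemma~\ref{lem:typical}, the sizes of the remaining groups sum to at least $N/(24d)-N/(50d)\geq N/(48d)$.

In a remaining group of size $m$, choose teams greedily. A team takes two leaders from $A^0$ and, for each $l\geq2$, one item $a_l$ from $A^-$ and one from~$A^+$. Its members must be typical, unused, and in distinct windows. Each member is chosen among $m$ candidates. While there are fewer than $m/4$ teams, at most $m/4$ candidates are non-typical, fewer than $m/2$ belong to earlier teams, and at most $2du\leq m/4$ lie in a window that the current team already uses. The group therefore yields at least $m/4$ teams. In total there are at least $N/(192d)\geq\mR$ teams, and we keep $\mR$ of them.

The earlier of the two leaders in a team is called the \emph{single}, and the later is the spare. The types of the members form the costly part of $2C_B$, where $B$ is any bin of the group. Let $D$ be the cheap part. Property~I holds because $2C_B$ is safe.

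To define the accepted labels, we let some members \emph{watch} features. The single watches $x_i$ for each coordinate $i$ that it owns. If such an $i$ is in Case~2, the member $a_l$ from the set named there is \emph{responsible} for~$i$. It watches $y_i$ if it arrives before the single. A member $z$ watching a nonempty set $F$ accepts the labels of the items counted in $q(z,F)$, so its passing fraction is $q(z,F)$. The other members accept all labels. Property~III follows.

We verify Property~II. The bin contains the configuration $2C_B$ with one leader removed. In a scarce coordinate $i$ not owned by the leader, its load is at least $3\bar C_B(i)/2\geq1$. Now let $i$ be owned, and let $v$ be the item passing for the single. Then $x_i(v)$ lies in the same cell as a number that is at most~$t_i$. Since $v$ is clean and $t_i$ is a threshold, the window of the single has a landmark $\Lambda$ with
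\[
1-v(i)\leq x_i(v)\leq\Lambda\leq t_i .
\]
It suffices to find additional load $\Lambda$ in coordinate~$i$.

\smallskip\noindent\textbf{Case 1.} The floor supplies $10f_i\geq t_i$.

\smallskip\noindent\textbf{Case 2.} The responsible member $z$ has $y_i(z)\geq t_i$. If $z$ arrives before the single, an item passing for $z$ has $y_i$ in the same cell, so it supplies at least~$t_i$. If $z$ arrives after the single, its signature records that $y_i(z)\geq\Lambda$. Every item with this signature then supplies at least~$\Lambda$.

\smallskip\noindent\textbf{Case 3.} For each constant function $y_i(a_l)$ with $l\geq2$, two members have its value as their feature~$y_i$. This value is a cell by itself and the members are clean, so for each of them it is a landmark of an earlier window. The signatures record the equality, and items with these signatures have the same value of~$y_i$. Together, these items supply at least $2\cdot t_i/2$.

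\smallskip
Hence we have a scheme~$S$. A team has at most $4k$ members, and their watched sets $F_z$ have total size $s\leq2d/k$. At most $\min\{4k,2d/k\}\leq3\sqrt d$ of these sets are nonempty. Furthermore,
\[
\prod_z\binom{2d}{|F_z|}\leq\binom{8dk}{s}\leq\Big(\frac{8\e dk}{s}\Big)^{s}\leq\big(4\e k^2\big)^{2d/k},
\]
since the third expression increases with $s$ for $s\leq8dk$. By~(\ref{eq:typical}), each success rate is at least $\beta^{3\sqrt d}(8\e k^2)^{-2d/k}=p_j$. Lemma~\ref{lem:prices} now gives
\[
\sum_\tau w_\tau c_\tau(S)\leq2d\pi_{j+1}N+\mR\,(1+16\gamma-p_j\pi_j).
\]
We have $16\gamma\mR\leq\gamma N$. As $\mR\geq N/(250d^3)$, the definition~(\ref{eq:constants}) gives $\mR p_j\pi_j\geq8d\pi_{j+1}N$. The difference in the lemma is thus at least $6d\pi_{j+1}N-\gamma N\geq2\gamma N$.
\qed
\end{proof}

\noindent
The main theorem follows by duality.

\begin{theorem}\label{thm:main}
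There is an absolute constant $c_1$ such that, for every fixed $d\geq1$, some strategy using $O(\log\log n)$ bits of advice has asymptotic competitive ratio at least $1/2+2^{-c_1d}$.
\end{theorem}
\begin{proof}
Suppose that Program~(\ref{eq:lp}) has no feasible solution of value $(1/2+\gamma)N$. The zero solution is feasible and solutions can be scaled down, so the optimum is below this value. By duality, there are prices $w_\tau\geq0$ and a number $\omega\geq0$ with $w(D)\geq1$ for all safe $D$, with $W+\omega<(1/2+\gamma)N$, and with
\[
\omega\geq\mR-\sum_\tau w_\tau c_\tau(S)\quad\text{for all schemes }S.
\]
These prices satisfy~(\ref{eq:prices}), so $\omega\geq2\gamma N$ by Lemma~\ref{lem:scheme}. By Lemma~\ref{lem:round}, each regular bin has $w(C_B)\geq1/2$, so $W\geq(1-\xi)N/2$. Then $W+\omega>(1/2+\gamma)N$, a contradiction. Lemma~\ref{lem:place} therefore gives the ratio $1/2+\gamma/4$, and~(\ref{eq:gamma}) completes the proof.
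\qed
\end{proof}

The exponential loss comes only from the delay between the arrival of an item and the time when its label is known. Linear advice removes this delay.

\begin{corollary}\label{cor:linear}
For every fixed $d\geq1$, some strategy using $O(n)$ bits of advice has asymptotic competitive ratio at least $1/2+1/(640000\,d^5)$.
\end{corollary}
\begin{proof}
For each of the constantly many schemes in use, the oracle writes the label of each costly item. We may then redefine the signature of an item to be its label. Every clean item has $q(v,F)=1$, so the teams in Lemma~\ref{lem:scheme} have success rate~1.

Repeat the argument with $J=0$ and $p_0=1$, which gives $\gamma=1/(160000\,d^5)$. The proof of Lemma~\ref{lem:prices} applies with $j=0$ for all bins, if the bound $\min\{2k,d\}$ in condition~(b) is replaced by~$d$. The bound $2k$ was used only to estimate the success rates, so the rest is unchanged.
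\qed
\end{proof}

\section{A Limit for Strategies with Sublinear Advice}\label{sec:limit}

We construct a random input with three kinds of items. An optimal solution needs one item of each kind per bin, whereas a strategy nearly always needs two of each. The input comes in rounds. A random matching hides which items of a round belong together, and random scales make items from other rounds useless as substitutes. The scales are a coordinatewise version of the binary separation technique of Boyar~{\em et~al}.~\cite{boyar2016,boyar2021}. For general methods that derive advice bounds from hard input distributions, see Mikkelsen~\cite{mikkelsen}.

Let $d$ be sufficiently large, $b=\lfloor d/3\rfloor$ and $L=\lfloor\e^{b/15000}\rfloor$. Given words $\alpha_a,\alpha'_a\in\{0,1\}^b$ for $a\in\mathbb Z_L$, and a \emph{shift} $s\in\mathbb Z_L$, define
\[
z_{1,a}=\alpha_a,\qquad z_{2,a}=\alpha'_a,\qquad z_{3,a}=\alpha_a\oplus\alpha'_{a+s}.
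\]
The index sets $\{(1,a),(2,a+s),(3,a)\}$ are called \emph{triples}. There is no position in which all three words of a triple equal~1.

\begin{lemma}\label{lem:code}
The words $\alpha_a,\alpha'_a$ can be chosen so that the following holds for every shift. For each nonempty set of at most five indices that contains no triple, there are at least $b/64$ positions in which all the corresponding words equal~1.
\end{lemma}
\begin{proof}
Choose the words independently and uniformly. Different triples depend on different words, and any two words in a triple are independent and uniform. The words of a set containing no triple are therefore independent and uniform. The number of positions in question is binomial with mean at least $b/32$. By Chernoff's bound, it is below $b/64$ with probability at most $\e^{-b/256}$. There are at most $L(3L)^5<\e^{b/256}$ choices of shift and set.
\qed
\end{proof}

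Fix such words, and let $\mathcal U$ be the family of the sets of positions arising in the lemma. Then $|\mathcal U|\leq243L^6$.

The input has $T$ rounds. For each round $t$, draw a shift $s_t$ and a vector $r_t\in\{0,1\}^b$, all independently and uniformly. For $1\leq j\leq b$, define the scale
\[
\nu_{t,j}=5^{-E_{t,j}},\qquad E_{t,j}=2^T+\sum_{t'<t}\big(2r_{t'}(j)-1\big)2^{T-t'}.
\]
Summing the geometric series gives $\nu_{t,j}\leq1/25$ and, for $t<t'\leq T$,
\begin{equation}\label{eq:scales}
\nu_{t',j}\leq\nu_{t,j}/25\ \text{ if }r_t(j)=1,\qquad
\nu_{t,j}\leq\nu_{t',j}/25\ \text{ if }r_t(j)=0.
\end{equation}

Round $t$ has one item for each index $(g,a)$, in lexicographic order, and we call $g$ the \emph{kind} of the item. Index $3b$ of the coordinates by pairs $(h,j)$ with $1\leq h\leq3$ and $1\leq j\leq b$. In coordinate $(h,j)$ the item has the value
\[
[h=g]\,(1-\nu_{t,j})+\big(1-z_{g,a}(j)\big)\,\nu_{t,j},
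\]
where the words use the shift $s_t$, and $[h=g]$ is~1 if $h=g$ and~0 otherwise. Any remaining coordinates equal~1. Each triple of each round covers a bin, so $n=3LT$ and $|\OPT(\sigma)|\geq LT$.

\begin{lemma}\label{lem:pure}
A pure strategy covers more than $(1/2+9/L)LT$ bins with probability at most $2\exp(-T/(18L^2))$.
\end{lemma}
\begin{proof}
At most $LT/2$ bins receive six or more items. We bound the number of covered bins with at most five.

Call a list $(\rho_1,\ldots,\rho_5)$ of vectors in $\{0,1\}^b$ \emph{lucky} if there are $k\leq5$ and $U\in\mathcal U$ such that no $j\in U$ satisfies
\begin{equation}\label{eq:pattern}
\rho_1(j)=\cdots=\rho_{k-1}(j)=0,\qquad\rho_k(j)=1.
\end{equation}
A uniformly random list is lucky with probability at most
\[
5\cdot243L^6(31/32)^{b/64}\leq1215L^6\e^{-b/2048}\leq1/L .
\]
The \emph{list of a bin} consists of the vectors $r_t$ of the first five rounds in which the bin receives items, in order. Its \emph{potential} is the probability that the list becomes lucky when any missing entries are chosen uniformly at random.

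We claim that a covered bin with at most five items either contains a triple from one round or ends with potential~1. Some kind $h$ occurs at most once in the bin. It must occur, since otherwise coordinate $(h,1)$ has load at most $1/5$. Let $t$ be the round of this item, and let it be the $k^{\rm th}$ round in which the bin receives items. Suppose that the items of round $t$ in the bin contain no triple, and let $U\in\mathcal U$ be the set of positions where all their words equal~1.

For $j\in U$, these items contribute exactly $1-\nu_{t,j}$ to coordinate $(h,j)$. If the list of the bin satisfied~(\ref{eq:pattern}) at $j$, then by~(\ref{eq:scales}) each of the at most four other items would contribute at most $\nu_{t,j}/25$. The bin would not be covered. Hence no $j\in U$ satisfies~(\ref{eq:pattern}), which proves the claim.

We first count the triples. Consider the moment when the items of kinds~1 and~2 in round $t$ have been placed. At most $4L$ pairs of them, with one item of each kind, share a bin that holds at most five items. Let $M_t\leq L$ be the number of these pairs that belong to a triple. The placement so far is independent of $s_t$, so $M_t$ has conditional expectation at most~4. By Azuma's inequality, $\sum_tM_t>5T$ with probability at most $\exp(-T/(2L^2))$.

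Next, number the bins $1,\ldots,n$ in order of first use, with unused bins last, and let $\Phi_t$ be the sum of their potentials after $t$ rounds. Then $\Phi_0\leq n/L=3T$. The items of rounds $1,\ldots,t$ do not depend on $r_t$, so we may draw $r_t$ after round $t$ has been placed. It follows that $\Phi_t$ is a martingale. A round affects at most $3L$ bins, so $|\Phi_t-\Phi_{t-1}|\leq3L$. By Azuma's inequality, $\Phi_T>4T$ with probability at most $\exp(-T/(18L^2))$.

Outside these two events, at most $LT/2+5T+4T$ bins are covered.
\qed
\end{proof}

\begin{theorem}\label{thm:limit}
There are absolute constants $c_2>0$ and $d_0$ such that, for every fixed $d\geq d_0$, no strategy using $o(n)$ bits of advice has asymptotic competitive ratio above $1/2+2^{-c_2d}$.
\end{theorem}
\begin{proof}
On inputs of length $n=3LT$, such a strategy behaves as one of $2^{o(T)}$ pure strategies. By Lemma~\ref{lem:pure} and a union bound, for all large $T$ there is an input on which each of them covers at most $(1/2+9/L)LT$ bins. Since $|\OPT(\sigma)|\geq LT$ and $T$ is unbounded, the ratio is at most $1/2+9/L$. Finally, $9/L\leq2^{-c_2d}$ for a suitable $c_2>0$ and all large~$d$.
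\qed
\end{proof}

\section{Conclusions}

In every fixed dimension, constant advice raises the best competitive ratio for online vector covering from $\Theta(1/d)$ to arbitrarily close to $1/2$, and $\Theta(\log\log n)$ bits are necessary and sufficient to exceed~$1/2$. From there up to any sublinear amount of advice, the best ratio is $1/2+2^{-\Theta(d)}$ as $d$ grows. For large $d$, linear advice is strictly stronger.

We do not know whether linear advice gives a gain over $1/2$ that is independent of~$d$. It also remains open how the number of bits in Theorem~\ref{thm:const} must grow with~$d$.

\end{document}
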